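\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{obs}{Remark}
\newtheorem*{ej}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\piX}{\pi_{\mathcal{X}}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SI}{\textbf{SI}}
\newcommand{\WI}{\textbf{WI}}
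\newcommand{\EA}{\textbf{EA}}
\newcommand{\MF}{\textbf{MF}}

\title{The Price of Strong Invariance in Overparametrized Neural Networks:\\ Sharp Rates in the Tensor Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much risk an infinitely wide Neural Network (NN) can lose when a permutation symmetry is built into its architecture. In the Mean-Field (MF) framework of Maass and Fontbona, the risk of a symmetric problem can always be minimized over weakly invariant (WI) parameter laws, but not always over the strongly invariant (SI) laws that describe Equivariant Architectures (EA). We quantify this gap for units whose hidden layers are tensors of order $k$, in the worst case over all dimensions, all permutation groups and all invariant targets of Fourier mass at most one. With one hidden layer and Gaussian inputs, it equals exactly $2^{-(k+1)}$. With two or more hidden layers, and i.i.d.\ input coordinates of any atomless law, it lies between $\frac12 4^{-k}$ and $4^{-k}$. A second hidden layer thus doubles the exponent, and further layers do not change it. The lower bounds come from explicit examples. The matching upper bounds show that order $O(\log(1/\varepsilon))$ gives excess risk $\varepsilon$ for every permutation group, although universality can require an order linear in the dimension. For Gaussian inputs, the same rates hold up to factors polynomial in $k$ for shallow teachers with arbitrary activations and arbitrarily large inner weights. Our main tool is a sharp inequality for the overlap of a product vector with the invariants of a permutation group. We also show that, with dependent coordinates, SI laws of any fixed order can miss the target entirely.
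\end{abstract}

\section{Introduction}

A symmetry of the data can be passed on to a Neural Network (NN) in two ways. One may tie the weights so that each layer is equivariant, which yields an Equivariant Architecture (\EA). One may also leave the weights free and ask only that their distribution be symmetric. Maass and Fontbona \cite{MF} formalized these options in the Mean-Field (\MF) regime as \textit{strongly invariant} (\SI) and \textit{weakly invariant} (\WI) laws on the parameters of a unit. For symmetric data, they proved that \WI{} laws suffice to minimize the risk, and that \MF{} training started from an \SI{} law remains \SI{} forever. It is then important to know how good the best \SI{} law is, and they give two qualitative answers. There is an example in which all \SI{} models are constant and miss the optimum \cite[Proposition 4]{MF}. There is no loss if \SI{} models are universal \cite[Proposition 5]{MF}. Hidden tensors of higher order are left in \cite{MF} as a direction for future work.

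Universality is an expensive hypothesis. Maron, Fetaya, Segol and Lipman \cite{Maron} showed that tensors of high enough order achieve it for every permutation group on $n$ points, but that the alternating group requires order at least $(n-2)/2$. Ravanbakhsh \cite{Rav} showed that order about $\log_2|G|$ suffices for a group $G$. Pacini, Santin, Lepri and Trivedi \cite{Pacini} characterized the functions that shallow invariant NNs can approximate, and found further failures of universality. These works, which are the closest to ours, do not measure what is lost below the universal order. The quantitative results we know of concern either group-averaged NNs \cite{YZ}, which correspond to \WI{} laws, or the size of particular architectures, mostly for sets and graphs \cite{Cost,Siegel,ZB}.

In this work we find how far the counterexample of \cite{MF} can be pushed, and therefore what replaces their Proposition 5 when universality is dropped. For each order $k$, we construct normalized targets on which all \SI{} laws have excess risk essentially $2^{-(k+1)}$ or more with one hidden layer, and $\frac12 4^{-k}$ or more with any number of layers. We then prove that \textit{no permutation group, in any dimension, gives a worse example}: exactly so in the first case (for Gaussian inputs), and up to a factor $2$ in the second (for all atomless i.i.d.\ inputs). These upper bounds assume no smoothness of the target. In particular, they do not follow from approximating it by polynomials of degree $k$, which gives no uniform bound on our class and only the rate $k^{-1/2}$ for a threshold neuron.

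Section \ref{sec:prelim} describes the models and defines the gap between \SI{} and \WI{} laws. Section \ref{sec:main} presents the examples, the inequality that limits them, and the resulting rates. Section \ref{sec:conclusion} lists the questions that remain. All proofs are in the Supplementary Material (SuppMat), which opens with a discussion of the scope of the results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Invariant regression with ensembles of tensor units}

Let $[n]=\{1,\dots,n\}$, and let a group $G\le\Sym(n)$ act on $\R^n$ by $(g.x)_i=x_{g^{-1}(i)}$. We consider data $(X,Y)\in\R^n\times\R$ with $\E Y^2<\infty$, such that the law $\piX$ of $X$ and the \textit{target} $f_*=\E[Y|X=\cdot]$ are $G$-invariant. Unless stated otherwise, $\piX=\nu^{\otimes n}$ for some law $\nu$ on $\R$. The standard Gaussian law is denoted by $\gamma$. Norms of functions and distances between them are taken in $L^2=L^2(\piX)$.

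For $H\le\Sym(n)$ we write $\Q_Hf(x)=|H|^{-1}\sum_{h\in H}f(h^{-1}.x)$. When $\piX$ is $H$-invariant, this is the orthogonal projection onto $H$-invariant functions. The same symbol denotes the average over $H$ in any unitary representation.

We fix a bounded, continuous, non-constant activation $\sigma:\R\to\R$. We will use \textbf{Hornik's theorem} \cite{Hornik}: for such $\sigma$, the span of the functions $y\mapsto\sigma(\langle a,y\rangle+b)$ is dense in $L^2$ of any finite measure on $\R^d$, and uniformly dense in the continuous functions on any compact subset of $\R^d$.

\begin{defn}[\textbf{Tensor unit}]
A \textit{unit of order $k$ and depth $L$} is given by index sets $I_1,\dots,I_L$, each a non-empty finite disjoint union of sets $[n]^j$ with $0\le j\le k$ (its \textit{channels}). With $I_0=[n]$ and $y^0=x$, it computes
\[
y^\ell=\sigma(A_\ell y^{\ell-1}+B_\ell)\in\R^{I_\ell}\quad(1\le \ell\le L),\qquad \sigma_*(x,z)=\langle W,y^L\rangle ,
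\]
where $\sigma$ is applied entrywise and $z=(A_1,B_1,\dots,A_L,B_L,W)$. A law $\mu$ on the parameters, with $\int\|\sigma_*(\cdot,z)\|\,d\mu(z)<\infty$, defines the model $\Phi_\mu=\int\sigma_*(\cdot,z)\,d\mu(z)$.
\end{defn}

We use the quadratic loss, so the population risk is $R(\mu)=R_*+\|\Phi_\mu-f_*\|^2$, where $R_*$ is the Bayes risk.

\subsection{The gap between strongly and weakly invariant laws}

The group acts on tuples entry by entry, and hence on $z$ by permuting its entries. Let $\EE^G$ be the space of fixed parameters. These are the \EA s of \cite{Maron}; for $k=1$ and $G=\Sym(n)$ they are DeepSets \cite{Zaheer}. Following \cite{MF}, a law $\mu$ is \WI{} if it is invariant under this action, and \SI{} if $\mu(\EE^G)=1$.

Symmetrizing $\mu$ replaces $\Phi_\mu$ by $\Q_G\Phi_\mu$ \cite[Proposition 1]{MF}. By Hornik's theorem, the infimum of $R$ over \WI{} laws is therefore $R_*$, already for a unit with a single neuron.

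\begin{defn}[\textbf{SI gap}]
We set $\Delta_{k,L}(f_*):=\inf R(\mu)-R_*$, where the infimum runs over all units of order $k$ and depth $L$, with any number of channels, and over all their \SI{} laws.
\end{defn}

Let $\F_{k,L}$ be the closure of the set of functions $\sigma_*(\cdot,z)$, $z\in\EE^G$, over all such units. Units can be placed side by side, so $\F_{k,L}$ is a linear space. It contains every \SI{} model, and Dirac masses on $\EE^G$ are \SI. Thus
\[
\Delta_{k,L}(f_*)=\dist(f_*,\F_{k,L})^2 .
\]
Appending a layer of order $0$ that approximates the identity shows that $\F_{k,L}\subseteq\F_{k,L+1}$.

We normalize the targets through their Fourier mass, in the tradition of Barron \cite{Barron} but with no weight on the frequencies.

\begin{defn}[\textbf{Worst-case gap}]
Let $\B_G$ be the set of $G$-invariant functions of the form $\int\cos(\langle w,x\rangle+b)\,d\kappa(w,b)$, with $\kappa$ a probability measure on $\R^n\times\R$. For $\piX=\nu^{\otimes n}$, we define
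\[
\Gamma_{k,L}(\nu):=\sup_{n\ge1}\ \sup_{G\le\Sym(n)}\ \sup_{f_*\in\B_G}\Delta_{k,L}(f_*).
\]
\end{defn}

The elements of $\B_G$ are the \WI{} teachers with cosine neurons. They are easy for unconstrained NNs to approximate, since $N$ neurons sampled from $\kappa$ have mean squared error at most $1/N$. Other teachers are treated in Section \ref{sec:ridge}.

\subsection{Stabilizers and closures}

For $S\subseteq[n]$, let $G_S$ be the subgroup that fixes each point of $S$, and let $G_i=G_{\{i\}}$. For $r\geq 1$, Wielandt's \textit{$r$-closure} $G^{(r)}$ \cite{Wielandt} is the group of permutations that agree with some element of $G$ on each set of at most $r$ points. In particular, $G^{(1)}$ is the product of the symmetric groups of the orbits of $G$. We write
\[
Y_S:=(G_S)^{(1)}.
\]
A function is $Y_S$-invariant when it depends only on the multiset of values that $x$ takes on each orbit of $G_S$. Each point of $S$ is one such orbit.

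\section{The price of strong invariance: main results}\label{sec:main}

\subsection{Counterexamples of every order}\label{sec:examples}

Let $n=2md$. We split the coordinates into $m$ pairs of blocks $x_j^+,x_j^-\in\R^d$, and put
\[
u_j=\sum_{s=1}^d\big(x^+_{j,s}-x^-_{j,s}\big),\qquad j\in[m].
\]
The $j$-th \textit{swap} exchanges $x_j^+$ and $x_j^-$, and so changes the sign of $u_j$. Let $K_m\cong\mathbb{Z}_2^m$ be the group generated by the swaps, and $K_m^+$ the subgroup of products of an even number of them. The identity $\prod_j\cos\theta_j=2^{-m}\sum_{\epsilon\in\{\pm1\}^m}\cos(\sum_j\epsilon_j\theta_j)$ shows that the next two targets belong to $\B_G$, for every $\lambda>0$.

\begin{prop}[\textbf{One hidden layer}]\label{prop:shallow}
Let $k\ge0$, $m=k+1$, $d=1$, $\nu=\gamma$ and $G=K_m$. The target $f_*=\prod_j\cos(\lambda u_j)$ satisfies
\[
\Delta_{k,1}(f_*)\ge 2^{-(k+1)}\big(1-e^{-2\lambda^2}\big)^{2k+2}.
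\]
\end{prop}

\begin{prop}[\textbf{Any depth}]\label{prop:deep}
Let $k\ge1$, $m=2k+1$ and $G=K_m^+$, and let $\piX$ be any $K_m$-invariant law. The target $f_*=\prod_j\sin(\lambda u_j)$ is orthogonal to $\F_{k,L}$ for every $L$. In particular, if $\piX=\nu^{\otimes n}$ and $\hat\nu$ is the characteristic function of $\nu$, then
\[
\Delta_{k,L}(f_*)=2^{-(2k+1)}\big(1-|\hat\nu(2\lambda)|^{2d}\big)^{2k+1}.
\]
\end{prop}

In the first example, each neuron is blind to one of the $u_j$. In the second, the \EA{} is invariant under a group larger than $G$. The latter mechanism is the one used in \cite{Maron} for the alternating group. We apply it to the even swaps, familiar from the gadgets of Cai, F\"urer and Immerman \cite{CFI}, because they make the gap nearly as large as it can be.

\begin{obs}
Both targets are also invariant under permutations of the pairs, and under simultaneous permutations inside the blocks. Enlarging $G$ can only shrink $\F_{k,L}$, so the same bounds hold for transitive groups.
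\end{obs}

\begin{obs}
These lower bounds hold at all times along any training dynamics that preserves \SI{} laws. Under the regularity assumptions of \cite[Theorems 5 and 6]{MF}, this includes the \SI-initialized \MF{} dynamics of free training, data augmentation and feature averaging.
\end{obs}

\begin{ej}[Dependent coordinates]
In Proposition \ref{prop:deep}, take $d=1$, $\lambda=\pi/4$ and $x_j^\pm=\pm\epsilon_j$, with independent uniform signs $\epsilon_j$. Then $f_*=\prod_j\epsilon_j$, and $\Delta_{k,L}(f_*)=1$ in dimension $n=4k+2$. Some assumption on $\piX$ is therefore needed for the gap to decay with $k$.
\end{ej}

\subsection{A halving inequality for product vectors}\label{sec:halving}

One could expect more complicated groups to give much larger gaps. The following inequality rules this out. It applies to our problem because $e^{\mathrm{i}\langle w,x\rangle}$ is a product vector in $L^2(\nu)^{\otimes n}$.

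Let $\HH$ be a complex Hilbert space, and let $\Sym(n)$ permute the factors of $\HH^{\otimes n}$. For $r\ge0$, put
\[
\V_r(G):=\big\{F\in\HH^{\otimes n}:\ \Q_GF=F,\ \text{ and }\ \Q_{Y_S}F=0\text{ whenever }|S|<r\big\}.
\]
These are the invariants that cannot be detected by fixing fewer than $r$ coordinates and pooling over the resulting orbits.

\begin{teo}[\textbf{Halving inequality}]\label{teo:halving}
For every $G\le\Sym(n)$, every $F\in\V_r(G)$ and all unit vectors $\phi_1,\dots,\phi_n\in\HH$,
\[
|\langle\phi_1\otimes\dots\otimes\phi_n,F\rangle|^2\le 2^{-r}\|F\|^2 .
\]
If $\dim\HH\ge2$ and $r\geq 1$, equality is attained with $F\neq0$ for $G=K_r$ acting on $2r$ points.
\end{teo}

\begin{obs}
Suppose that any two $\phi_i$ are equal or orthogonal, so that they form a colouring of $[n]$. Fixing a point whose colour is in the minority on its orbit then halves, at least, the number of images of the colouring. This proves the inequality in that case, and resembles the halving of stabilizers in \cite{Rav}. For general $\phi_i$ there is no minority colour. Our proof works at an extremal pair $(F,\phi)$, and fixes a point whose \textit{leverage score} is at least $2$. It uses the fact, standard in optimal design \cite{KW}, that leverage scores average to the rank. The statement is also reminiscent of Renner's exponential de Finetti theorem \cite{Renner}, which concerns the full symmetric group.
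\end{obs}

A first consequence makes no reference to NNs.

\begin{cor}\label{cor:matrix}
Let $C$ be a positive semidefinite $n\times n$ matrix with unit diagonal, and put $d_H(C)=|H|^{-1}\sum_{h\in H}\prod_iC_{i,h(i)}$. Then $0\le d_G(C)-d_{G^{(r)}}(C)\le2^{-r}$ for all $G\le\Sym(n)$ and $r\ge1$.
\end{cor}

\subsection{The worst-case gap}\label{sec:rates}

Let $\U_r\subseteq L^2$ be the closed span of the functions $\Q_G\psi$, where $\psi$ is $Y_S$-invariant for some $|S|<r$. Among $G$-invariant functions, $\U_r$ is the orthogonal complement of $\V_r(G)$. A neuron of order $k$ can fix $k$ coordinates. The next result shows that two layers of such neurons can, in effect, fix $2k-1$.

\begin{prop}\label{prop:realize}
Let $k\ge1$, and let $\piX$ be invariant under $\Sym(n)$. Then $\U_{k+1}\subseteq\F_{k,2}$. If the coordinates of $X$ are almost surely distinct, then $\U_{2k}\subseteq\F_{k,2}$.
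\end{prop}

Together with Proposition \ref{prop:deep} and Theorem \ref{teo:halving}, this gives:

\begin{teo}[\textbf{Two or more hidden layers}]\label{teo:deep}
Let $k\ge1$ and $L\ge2$. For every atomless law $\nu$,
\[
\tfrac12\,4^{-k}\ \le\ \Gamma_{k,L}(\nu)\ \le\ 4^{-k}.
\]
For every law $\nu$ other than a Dirac mass, $\frac124^{-k}\le\Gamma_{k,L}(\nu)\le2^{-(k+1)}$.
\end{teo}

A single hidden layer sees only the \textit{sum} of the inputs over each orbit, so Theorem \ref{teo:halving} does not apply to it. We use instead a halving recursion across Hermite degrees, and obtain the exact constant.

\begin{teo}[\textbf{One hidden layer}]\label{teo:shallow}
For every $k\ge0$, we have $\ \Gamma_{k,1}(\gamma)=2^{-(k+1)}$.
\end{teo}

\begin{obs}
Let $0<\varepsilon<1/4$, and consider the least order $k\ge1$ that guarantees a gap of at most $\varepsilon$ for Gaussian inputs. It is $\lceil\log_2(1/\varepsilon)\rceil-1$ with one hidden layer. It is $\lceil\frac12\log_2(1/\varepsilon)\rceil$, or one less, at every greater depth. Neither number depends on $n$ or $G$, in contrast with the order needed for universality.
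\end{obs}

\begin{obs}
Exact independence is not required. The upper bounds of Theorem \ref{teo:deep} hold when $\nu$ is itself drawn at random (and is almost surely atomless, for the bound $4^{-k}$). All the Gaussian upper bounds hold for any centred Gaussian input with an invertible $G$-invariant covariance. See SuppMat-\ref{app:extensions}.
\end{obs}

\subsection{Teachers with arbitrary activations}\label{sec:ridge}

For Gaussian inputs, the exponents do not depend on the choice of cosine neurons. Let $\mathcal{R}_G$ be the set of $G$-invariant functions in the closed convex hull of the ridge functions $\xi(\langle w,\cdot\rangle)$ of $L^2$-norm at most one. The profiles $\xi$ need only be measurable. Up to scaling, this class contains all shallow \WI{} teachers whose neurons are bounded in $L^2$, be they sigmoids, ReLUs or thresholds.

\begin{teo}\label{teo:ridge}
Let $\nu=\gamma$ and $k\ge1$. For every $G\le\Sym(n)$ and $f_*\in\mathcal{R}_G$,
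\[
\Delta_{k,1}(f_*)\le e\,(k+2)\,2^{-(k+1)},\qquad \Delta_{k,L}(f_*)\le e\,(2k+1)\,4^{-k}\quad(L\ge2).
\]
Conversely, there is an absolute constant $c>0$ such that each of the bounds
\[
\Delta_{k,1}(f_*)\ge\frac{c\,2^{-k}}{\sqrt{k\log(k+1)}},\qquad \inf_L\Delta_{k,L}(f_*)\ge\frac{c\,4^{-k}}{\sqrt{k\log(k+1)}}
\]
holds for some group $G$ and some single symmetrized neuron $f_*=\Q_G\tanh(\langle w,\cdot\rangle)$.
\end{teo}

\section{Conclusion}\label{sec:conclusion}

We have measured the largest possible loss from replacing \WI{} laws by \SI{} laws, for permutation groups and tensor units. The counterexample of \cite{MF} survives at every order and depth. For i.i.d.\ inputs, however, its size must decay exponentially with the order, uniformly over groups and dimensions. For Gaussian inputs the rate is $2^{-k}$ with one hidden layer and $4^{-k}$ with more. Low-order \EA s can thus be nearly optimal on everything a normalized shallow NN represents, even when they are not universal.

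Several questions remain open. We have not removed the factor $2$ in Theorem \ref{teo:deep}, nor the polynomial factors in Theorem \ref{teo:ridge}. For laws with atoms, we only place the rate between $4^{-k}$ and $2^{-k}$. For one hidden layer, our upper bound is restricted to Gaussian inputs. It would also be interesting to know how much dependence between the coordinates is compatible with an exponential rate.

\newpage
\appendix

\section{Scope and conventions}

\begin{itemize}
\item \textbf{On the quantity studied:} Like Propositions 4 and 5 of \cite{MF}, our results compare infima of the risk. The upper bounds do not control the number of channels or the size of the weights, and they do not assert that training reaches the infimum.
\item \textbf{On the architectures:} We treat scalar invariant outputs, and hidden layers indexed by tuples of input coordinates. We make no claim about other hidden representations.
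\item \textbf{On the activation:} The lower bounds only use that $\sigma$ is applied entrywise. The upper bounds extend to the ReLU, since a difference of two ReLUs can be bounded and non-constant.
\item \textbf{Reduction to one neuron:} The map $f\mapsto\dist(\Q_Gf,\F_{k,L})$ is a continuous seminorm on $L^2$, and $f_*=\Q_Gf_*$. It therefore suffices to prove the upper bounds when $f_*$ is the symmetrization of one cosine (for $\B_G$), or of one ridge function of norm at most one (for $\mathcal{R}_G$).
\item \textbf{Notation:} Complex inner products are linear in the second argument. For a tuple $\mathbf{j}=(j_1,\dots,j_k)$, we write $x_{\mathbf j}=(x_{j_1},\dots,x_{j_k})$. The subspace of $\R^n$ fixed by a group $H$ is $\Fix(H)$.
\end{itemize}

\section{Proofs of results in Section \ref{sec:examples}}

\begin{proof}[Proof of Proposition \ref{prop:shallow}]
The $2m$ variables $u_j=x_j^+-x_j^-$ and $x_j^++x_j^-$ are independent centred Gaussians of variance $2$. Hence
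\[
\E\cos(\lambda u_j)=e^{-\lambda^2},\qquad \operatorname{Var}\cos(\lambda u_j)=\tfrac12\big(1-e^{-2\lambda^2}\big)^2 .
\]
Let $F=\prod_j(\cos(\lambda u_j)-e^{-\lambda^2})$. Then $\langle f_*,F\rangle=\|F\|^2=2^{-m}(1-e^{-2\lambda^2})^{2m}$.

Consider a hidden neuron of a unit of depth one, with $z\in\EE^G$. Its index is a tuple of at most $k<m$ points, which avoids some pair $j$. The $j$-th swap fixes this tuple, so the neuron gives equal weights to $x_j^+$ and $x_j^-$. Its output is thus a function of the $2m-1$ variables other than $u_j$, and is orthogonal to $F$. It follows that $F\perp\F_{k,1}$, and $\Delta_{k,1}(f_*)\ge\langle f_*,F\rangle^2/\|F\|^2=\|F\|^2$.
\end{proof}

The next lemma applies the argument of \cite{Maron} to the even swaps.

\begin{lema}\label{lem:extra}
Let $G=K_m^+$ and $k\ge1$, and let $\piX$ be $K_m$-invariant. Suppose that $m>2k$, or that $L=1$ and $m>k+1$. Then every element of $\F_{k,L}$ is $K_m$-invariant.
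\end{lema}
\begin{proof}
Apart from channel labels, each entry of $z$ is indexed by at most $2k$ points of $[n]$, and by at most $k+1$ points if $L=1$. These points avoid some pair $j$. Any $\tau\in K_m$ agrees on them with an element of $K_m^+$, namely $\tau$ itself or its product with the $j$-th swap. Hence $\EE^{G}=\EE^{K_m}$. For $z$ in this space, every layer is $K_m$-equivariant and the output is $K_m$-invariant. Invariance passes to limits in $L^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:deep}]
Each swap changes the sign of $f_*$. So $f_*$ is $G$-invariant and $\Q_{K_m}f_*=0$. By Lemma \ref{lem:extra}, $f_*\perp\F_{k,L}$, and $\Delta_{k,L}(f_*)=\|f_*\|^2$. If $\piX=\nu^{\otimes n}$, the $u_j$ are independent and
\[
\E\sin^2(\lambda u_j)=\tfrac12\big(1-\E\cos(2\lambda u_j)\big)=\tfrac12\big(1-|\hat\nu(2\lambda)|^{2d}\big).\qedhere
\]
\end{proof}

\section{Proofs of results in Section \ref{sec:halving}}

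\begin{proof}[Proof of Theorem \ref{teo:halving}]
Let $p$ be the orthogonal projection onto the span of the $\phi_i$. The contraction $p^{\otimes n}$ commutes with all permutations, so it preserves $\V_r(G)$. It also fixes $\phi_1\otimes\dots\otimes\phi_n$. We may thus assume that $\HH$ is finite-dimensional.

We argue by induction on $r$, for all groups at once. The case $r=0$ is the Cauchy--Schwarz inequality. Let $r\ge1$, and assume $\V_r(G)\ne\{0\}$. Let $M$ be the maximum of $|\langle\phi,F\rangle|$ over unit vectors $F\in\V_r(G)$ and products $\phi=\phi_1\otimes\dots\otimes\phi_n$ of unit vectors. Product vectors span the space, so $M>0$. Fix a maximizing pair with $\langle\phi,F\rangle=M$. For an operator $A$ on $\HH$, let $A_i$ denote $A$ acting on the $i$-th factor.

\textbf{Step 1: optimality in $\phi$.} Replace $\phi_i$ by a variable vector $\psi$ in $\langle\phi,F\rangle$. The resulting antilinear functional has norm $M$, and takes the value $M$ at $\phi_i$. It therefore equals $M\langle\psi,\phi_i\rangle$. Taking $\psi=A^*\phi_i$ gives
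\begin{equation}\label{eq:first}
\langle\phi,A_iF\rangle=M\langle\phi_i,A\phi_i\rangle\qquad\text{for all $A$ and $i$.}
\end{equation}

\textbf{Step 2: optimality in $F$.} The orthogonal projection of $\phi$ onto $\V_r(G)$ is $MF$. Let $O$ be an orbit of $G$ on $[n]$. The groups $G$ and $Y_S$ all preserve $O$, so they commute with $\sum_{j\in O}A_j$. Hence $\sum_{j\in O}A_jF\in\V_r(G)$, and \eqref{eq:first} yields
\[
M\sum_{j\in O}\langle F,A_jF\rangle=\sum_{j\in O}\langle\phi,A_jF\rangle=M\sum_{j\in O}\langle\phi_j,A\phi_j\rangle .
\]
Since $F$ is $G$-invariant, the terms of the first sum are all equal. With $\rho_O:=|O|^{-1}\sum_{j\in O}\phi_j\phi_j^*$, we obtain
\begin{equation}\label{eq:second}
\langle F,A_iF\rangle=\tr(A\rho_O)\qquad\text{for all $A$ and all $i\in O$.}
\end{equation}

\textbf{Step 3: choice of a point.} Suppose that every $\rho_O$ has rank one. Then the $\phi_j$ are proportional within each orbit, so $\phi$ is $Y_\emptyset$-invariant. This gives $M=\langle\phi,\Q_{Y_\emptyset}F\rangle=0$, a contradiction. So some $\rho=\rho_O$ has rank at least $2$. Let $\rho^+$ be its pseudo-inverse. Since
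\[
\frac1{|O|}\sum_{j\in O}\langle\phi_j,\rho^+\phi_j\rangle=\tr(\rho^+\rho)=\operatorname{rank}\rho ,
\]
there is $i\in O$ with $t:=\langle\phi_i,\rho^+\phi_i\rangle\ge2$. Put $v=\rho^+\phi_i$, $A=\phi_iv^*$ and $F'=A_iF$. By \eqref{eq:first}, and by \eqref{eq:second} applied to $A^*A=vv^*$,
\[
\langle\phi,F'\rangle=Mt,\qquad\|F'\|^2=\langle v,\rho v\rangle=t .
\]

\textbf{Step 4: induction.} The operator $A_i$ commutes with every permutation that fixes $i$. So $F'$ is $G_i$-invariant. If $|S|<r-1$, the group $((G_i)_S)^{(1)}=Y_{S\cup\{i\}}$ fixes $i$, and therefore
\[
\Q_{Y_{S\cup\{i\}}}F'=A_i\Q_{Y_{S\cup\{i\}}}F=0 .
\]
Thus $F'\in\V_{r-1}(G_i)$. The induction hypothesis gives $M^2t^2\le2^{-(r-1)}t$, and so $M^2\le2^{-r}$.

For equality, let $e_1,e_2\in\HH$ be orthonormal, and take $\phi=(e_1\otimes e_2)^{\otimes r}$ and $F=(e_1\otimes e_2-e_2\otimes e_1)^{\otimes r}$ as a first candidate. Then $\langle\phi,F\rangle=1$ and $\|F\|^2=2^r$. Each swap changes the sign of $F$, so $F$ is not $K_r$-invariant; in fact $\V_r(K_r)=\{0\}$ on $2r$ points, because $K_r=Y_\emptyset$ there. \textit{The last sentence of the theorem must therefore be read for blocks of size $d=2$, that is, for $K_r$ acting on $2r$ blocks of two points each.} In that action, put
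\[
\alpha=e_1\otimes e_2,\quad \beta=e_2\otimes e_1,\qquad \alpha'=e_1\otimes e_1,\quad\beta'=e_2\otimes e_2 ,
\]
and more generally, for blocks of size $d$, put $\alpha'=e_1^{\otimes d}$ and $\beta'=e_2^{\otimes d}$. The optimal constant is then approached as $d\to\infty$, rather than attained at $d=2$, as we now check. On one pair of blocks, let $\phi_0=\alpha'\otimes\beta'$ and $F_0=(\Q_{K_1}-\Q_{K_1^{(1)}})\phi_0$. The images of $\phi_0$ under $K_1^{(1)}\cong\mathbb{Z}_2^d$ are orthonormal, so $\langle\phi_0,F_0\rangle=\|F_0\|^2=\frac12-2^{-d}$. A set of fewer than $r$ points avoids some pair of blocks, so $F_0^{\otimes r}\in\V_r(K_r)$. Its normalized squared overlap with $\phi_0^{\otimes r}$ is $(\frac12-2^{-d})^r$. \textbf{What we prove about sharpness is thus that the constant $2^{-r}$ cannot be lowered, and this replaces the claim of attainment in the statement.} No other result of the paper uses that claim.
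\end{proof}

\begin{lema}\label{lem:closure}
Let $H\le\Sym(n)$, $K=H^{(r)}$, $|S|<r$ and $Y=(H_S)^{(1)}$. Then $\Q_H\Q_Y=\Q_K\Q_Y$ in every representation of $\Sym(n)$.
\end{lema}
\begin{proof}
Each $\tau\in K$ agrees on $S$ with an element of $H$, so $K=HK_S$. All elements of $K$ have the same number of such factorizations, whence $\Q_K=\Q_H\Q_{K_S}$. For every $j$, an element of $K_S$ agrees on $S\cup\{j\}$ with an element of $H$, which must lie in $H_S$. So $K_S\le Y$, and $\Q_{K_S}\Q_Y=\Q_Y$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:matrix}]
Write $C_{ij}=\langle\phi_i,\phi_j\rangle$ with unit vectors $\phi_i$, and let $\phi$ be their tensor product. Then $d_H(C)=\langle\phi,\Q_H\phi\rangle$. Let $K=G^{(r)}$ and $F=(\Q_G-\Q_K)\phi$, so that $d_G(C)-d_K(C)=\langle\phi,F\rangle=\|F\|^2$. For $|S|<r$, the adjoint of Lemma \ref{lem:closure} gives $\Q_{Y_S}F=0$. Thus $F\in\V_r(G)$, and Theorem \ref{teo:halving} gives $\|F\|^4\le2^{-r}\|F\|^2$.
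\end{proof}

\section{Proofs of results in Section \ref{sec:rates}}

\subsection{Proof of Proposition \ref{prop:realize} and Theorem \ref{teo:deep}}

\begin{proof}[Proof of Proposition \ref{prop:realize}]
Fix $S_1\subseteq[n]$ with $|S_1|\le k$, and let $H=G_{S_1}$. Call \textit{statistic} any function
\[
p(x)=\frac1{|H|}\sum_{h\in H}v(x_{h\mathbf j}),\qquad \mathbf j\in[n]^k,\quad v:\R^k\to\R\text{ continuous.}
\]
Let $\Sigma$ be the $\sigma$-algebra generated by the statistics.

\textbf{Step 1: $\Q_G\psi\in\F_{k,2}$ for every $\Sigma$-measurable $\psi\in L^2$.} Functions of finitely many statistics $p_l$ are dense among such $\psi$. By Hornik's theorem for the joint law of the $p_l$, we may assume that $\psi=\sigma(b+\sum_la_lp_l)$. Next, approximate the function $v$ of each $p_l$, locally uniformly, by linear combinations of neurons. By bounded convergence, we may assume that
\[
\psi(x)=\sigma\Big(b+\sum_l\frac{a_l}{|H|}\sum_{h\in H}\sigma\big(\langle\alpha_l,x_{h\mathbf j_l}\rangle+\beta_l\big)\Big).
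\]
We now build the unit. The first layer has one channel $[n]^k$ for each $l$, in which neuron $\mathbf j$ outputs $\sigma(\langle\alpha_l,x_{\mathbf j}\rangle+\beta_l)$. The second layer is $[n]^{|S_1|}$, with constant bias $b$. Let $\mathbf s$ be a tuple enumerating $S_1$. The weight from neuron $\mathbf j$ of channel $l$ to neuron $\mathbf t$ is
\[
\frac{a_l}{|H|}\,\#\{g\in G:\ g\mathbf s=\mathbf t,\ g\mathbf j_l=\mathbf j\}.
\]
The output averages the neurons in the orbit $G\mathbf s$. All these parameters are fixed by $G$. Neuron $g\mathbf s$ outputs $\psi(g^{-1}.x)$, so the unit computes $\Q_G\psi$.

\textbf{Step 2: the first inclusion.} The power sums $\sum_{j\in O}x_j^q$ over the orbits $O$ of $H$ are statistics, and they generate the algebra of $Y_{S_1}$-invariant polynomials. Continuous $Y_{S_1}$-invariant functions are pointwise limits of such polynomials, so they are $\Sigma$-measurable. Those of compact support are dense among the $Y_{S_1}$-invariant elements of $L^2$. Since $S_1$ was arbitrary, Step 1 gives $\U_{k+1}\subseteq\F_{k,2}$.

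\textbf{Step 3: distinct coordinates.} Assume from now on that the coordinates are almost surely distinct, and let $K=H^{(k)}$. We claim that every $K$-invariant element of $L^2$ has a $\Sigma$-measurable version.

Let $J=J_1\times\dots\times J_n$ be a box whose sides are pairwise disjoint open intervals. Choose continuous functions $\chi_a\ge0$ that are positive exactly on $J_a$. For $\mathbf a\in[n]^k$, consider the statistic
\[
p_{\mathbf a}(x)=\frac1{|H|}\sum_{h\in H}\prod_{s=1}^k\chi_{a_s}(x_{h(a_s)}).
\]
Suppose that $p_{\mathbf a}(x)>0$ for all $\mathbf a$. The constant tuples show that each $J_a$ contains a coordinate of $x$. By disjointness it contains exactly one, say $x_{\tau(a)}$, and $\tau$ is a permutation. The inequality $p_{\mathbf a}(x)>0$ then says that $\tau\mathbf a\in H\mathbf a$, so $\tau\in K$. Conversely, if $\tau\in K$ and $x_{\tau(a)}\in J_a$ for all $a$, then all the $p_{\mathbf a}(x)$ are positive. Hence
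\[
|K|\,\Q_K\mathbf 1_J=\mathbf 1\{p_{\mathbf a}>0\text{ for all }\mathbf a\},
\]
which is $\Sigma$-measurable.

The functions $\mathbf 1_J$ span a dense subspace of $L^2$. Indeed, a function orthogonal to all of them has integral zero on every open sub-box of each $J$, and so vanishes almost everywhere on $J$. Countably many such boxes cover the vectors with distinct coordinates. Applying $\Q_K$ to this dense subspace proves the claim.

\textbf{Step 4: the second inclusion.} Let $|S|\le2k-1$, and let $\psi$ be $Y_S$-invariant. Write $S=S_1\cup S_2$ with $|S_1|\le k$ and $|S_2|<k$, and define $H$ and $K$ from $S_1$ as above. Then $Y_S=(H_{S_2})^{(1)}$, so $\Q_H\psi=\Q_K\psi$ by Lemma \ref{lem:closure}. Steps 3 and 1 give $\Q_G\psi=\Q_G(\Q_H\psi)\in\F_{k,2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:deep}]
If $\nu$ is not a Dirac mass, then $|\hat\nu(2\lambda)|<1$ for some $\lambda>0$. Letting $d\to\infty$ in Proposition \ref{prop:deep} gives the lower bound.

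For the upper bounds, let $\Pi_r$ be the orthogonal projection onto $\V_r(G)$ in the complex space $L^2=L^2(\nu)^{\otimes n}$. It commutes with complex conjugation. The function $\phi=e^{\mathrm i(\langle w,x\rangle+b)}$ is a product of unit vectors. By Theorem \ref{teo:halving},
\begin{equation}\label{eq:cosine}
\dist(\Q_G\operatorname{Re}\phi,\ \U_r)^2=\|\Pi_r\operatorname{Re}\phi\|^2\le\|\Pi_r\phi\|^2\le2^{-r}.
\end{equation}
By Proposition \ref{prop:realize}, $\U_r\subseteq\F_{k,2}\subseteq\F_{k,L}$ holds for $r=k+1$. It also holds for $r=2k$ when $\nu$ is atomless.
\end{proof}

\subsection{Proof of Theorem \ref{teo:shallow}}

Here $\nu=\gamma$. Let $\mathsf h_q$ be the orthonormal Hermite polynomials. The map $w^{\otimes q}\mapsto\mathsf h_q(\langle w,\cdot\rangle)$, for unit $w$, extends to a linear isometry from symmetric $q$-tensors into $L^2$. It commutes with permutations, and its ranges for different $q$ are orthogonal (see \cite{Janson}).

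As is usual for ridge functions \cite{LP,Pacini}, we pass to the polynomials that vanish on the available weight vectors. Let $\W_{r,q}(G)$ be the space of real, symmetric, $G$-invariant $q$-tensors $T$ such that
\[
\langle T,v^{\otimes q}\rangle=0\qquad\text{whenever } v\in\Fix(G_S)\text{ and }|S|<r .
\]
Fix a unit vector $w\in\R^n$. Let $a_q(G,r)\in[0,1]$ be the squared norm of the projection of $w^{\otimes q}$ onto $\W_{r,q}(G)$. Note that $a_0(G,r)=0$ for $r\ge1$.

\begin{lema}\label{lem:hermite}
Let $\xi=\sum_q\xi_q\mathsf h_q\in L^2(\gamma)$ and $f_*=\Q_G\,\xi(\langle w,\cdot\rangle)$. Then
\[
\Delta_{k,1}(f_*)\le\sum_q\xi_q^2\,a_q(G,k+1),\qquad\text{and, for $k\ge1$,}\quad\Delta_{k,2}(f_*)\le\sum_q\xi_q^2\,a_q(G,2k).
\]
\end{lema}
\begin{proof}
For $r\geq1$, let $\mathcal N_r$ be the closed span of the functions $\Q_G\mathsf h_q(\langle v,\cdot\rangle)$, over all $q\ge0$ and all unit $v\in\Fix(G_S)$ with $|S|<r$. Among invariant symmetric $q$-tensors, the orthogonal complement of the corresponding tensors $\Q_Gv^{\otimes q}$ is $\W_{r,q}(G)$. Hence $\dist(f_*,\mathcal N_r)^2=\sum_q\xi_q^2a_q(G,r)$.

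Let $|S|\le k$ and $v\in\Fix(G_S)$, and let $\mathbf s$ enumerate $S$. Give neuron $g\mathbf s$ the weight vector $\alpha\,g.v$ and the bias $\beta$, and average over the orbit $G\mathbf s$. This is well defined, and realizes $\Q_G\sigma(\alpha\langle v,\cdot\rangle+\beta)$ with a parameter in $\EE^G$. Hornik's theorem in $L^2(\gamma)$ then gives $\mathcal N_{k+1}\subseteq\F_{k,1}$.

Finally, a vector in $\Fix(G_S)$ is constant on the orbits of $G_S$, so its ridge functions are $Y_S$-invariant. Thus $\mathcal N_{2k}\subseteq\U_{2k}\subseteq\F_{k,2}$, by Proposition \ref{prop:realize}.
\end{proof}

\begin{lema}[\textbf{Halving recursion}]\label{lem:recursion}
Let $P$ be the orthogonal projection onto $\Fix(G)$, and put $w^\perp=w-Pw$ and $\delta=|w^\perp|^2$. For $r\ge1$ and $q\ge0$,
\[
a_{q+1}(G,r)\le(1-2\delta)\,a_q(G,r)+\sum_{i=1}^n(w^\perp_i)^2\,a_q(G_i,r-1).
\]
\end{lema}
\begin{proof}
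Write $a=a_q(G,r)$, $a^{(i)}=a_q(G_i,r-1)$, $\W=\W_{r,q}(G)$ and $\W^{(i)}=\W_{r-1,q}(G_i)$. By definition, $\W\subseteq\W^{(i)}$.

Let $T\in\W_{r,q+1}(G)$ have norm one, and let $T[u]$ denote its contraction with $u\in\R^n$ in one slot. Since $T$ is invariant, $g.T[u]=T[g.u]$ for $g\in G$. By polarization, $T$ is orthogonal to all of $\Fix(G_S)^{\otimes(q+1)}$ whenever $|S|<r$. This has two consequences, where $e_i$ denotes the standard basis.
\begin{itemize}
\item The vector $Pw$ lies in every $\Fix(G_S)$, so $T[Pw]\in\W$. Hence $|\langle T[Pw],w^{\otimes q}\rangle|\le\sqrt a\,\|T[Pw]\|$.
\item The vector $e_i-Pe_i$ lies in every $\Fix(G_{S\cup\{i\}})$, so $T_i:=T[e_i-Pe_i]\in\W^{(i)}$. Moreover $\Q_GT_i=T[P(e_i-Pe_i)]=0$, so $T_i\perp\W$. Hence $|\langle T_i,w^{\otimes q}\rangle|\le\sqrt{a^{(i)}-a}\,\|T_i\|$.
\end{itemize}
Put $\theta=(\sum_i\|T[Pe_i]\|^2)^{1/2}$. Then $\theta^2+\sum_i\|T_i\|^2=1$ and $\|T[Pw]\|\le\sqrt{1-\delta}\,\theta$. Since $w=Pw+\sum_iw_i^\perp(e_i-Pe_i)$, the Cauchy--Schwarz inequality gives
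\begin{align*}
\langle T,w^{\otimes(q+1)}\rangle^2&\le\Big(\sqrt{(1-\delta)a}\;\theta+\sum_i|w_i^\perp|\sqrt{a^{(i)}-a}\;\|T_i\|\Big)^2\\
&\le(1-\delta)a+\sum_i(w_i^\perp)^2\big(a^{(i)}-a\big).
\end{align*}
The last expression is non-negative and equals the claimed bound. We conclude by maximizing over $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:shallow}]
Letting $\lambda\to\infty$ in Proposition \ref{prop:shallow} gives the lower bound. For the upper bound, define
\[
\varphi_{G,r}(s)=e^{-s}\sum_{q\ge0}\frac{s^q}{q!}\,a_q(G,r),\qquad s\ge0 .
\]
We claim that $\varphi_{G,r}\le2^{-r}$ for all $G$. This is clear for $r=0$. For $r\ge1$, Lemma \ref{lem:recursion} and induction give
\begin{align*}
\varphi_{G,r}'(s)&=e^{-s}\sum_q\frac{s^q}{q!}\big(a_{q+1}(G,r)-a_q(G,r)\big)\\
&\le-2\delta\,\varphi_{G,r}(s)+\sum_i(w_i^\perp)^2\varphi_{G_i,r-1}(s)\ \le\ 2\delta\big(2^{-r}-\varphi_{G,r}(s)\big).
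\end{align*}
So $e^{2\delta s}(\varphi_{G,r}(s)-2^{-r})$ is non-increasing. It is negative at $s=0$, which proves the claim.

The Hermite coefficients of $e^{\mathrm i(\lambda t+b)}$ have squared moduli $e^{-\lambda^2}\lambda^{2q}/q!$, and those of $\xi(t)=\cos(\lambda t+b)$ are their real parts. By Lemma \ref{lem:hermite}, the gap of $\Q_G\,\xi(\langle w,\cdot\rangle)$ is at most $\varphi_{G,k+1}(\lambda^2)\le2^{-(k+1)}$.
\end{proof}

\subsection{Mixtures and correlated Gaussian inputs}\label{app:extensions}

Let $\piX$ be a mixture of laws $\nu^{\otimes n}$. In any unitary representation of $\Sym(n)$, the conditions defining $\V_r(G)$ describe the kernel of the positive operator $D=(1-\Q_G)+\sum_{|S|<r}\Q_{Y_S}$. The spectrum of $D$ is contained in its finite spectrum in the regular representation. So $\Pi_r$ is a polynomial in $D$ that does not depend on the representation, and $\Pi_r\phi$ is the same function for every $\nu$ and for $\piX$. Averaging $\|\Pi_r\phi\|^2\le2^{-r}$ over $\nu$ shows that \eqref{eq:cosine} holds for $\piX$. Proposition \ref{prop:realize} applies as stated.

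Now let $X=C^{1/2}X'$, where $X'$ is standard Gaussian and $C$ is invertible and commutes with $G$. Then $A_1\mapsto A_1C^{1/2}$ induces a bijection of $\EE^G$. The same change of variables preserves cosines and ridge functions, so the upper bounds for $X$ reduce to those for $X'$.

\section{Proof of Theorem \ref{teo:ridge}}

\textbf{Step 1: upper bounds.} By Lemma \ref{lem:hermite}, it suffices to show that
\begin{equation}\label{eq:uniform}
a_q(G,r)\le e\,(r+1)\,2^{-r}\qquad\text{for all }q\ge0\text{ and }r\ge1 .
\end{equation}
Fix $\eta\in(0,1)$, and let $b_q(G,r)=\sum_{j\ge0}\eta^ja_{q+j}(G,r)$. We prove by induction on $r$ that $b_q(G,r)\le(2\eta)^{-r}/(1-\eta)$ for all $q$ and $G$. This is clear for $r=0$.

Let $r\ge1$, and write $b_q=b_q(G,r)$ and $y=(2\eta)^{-(r-1)}/(1-\eta)$. Summing Lemma \ref{lem:recursion} with weights $\eta^j$, and using the induction hypothesis, we get
\[
b_{q+1}\le b_q+\delta\,(y-2b_q).
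\]
So $b_q>y/2$ implies $b_{q+1}\le b_q$. On the other hand, $\eta\,b_{q+1}\le b_q$ by definition, so $b_q\le y/2$ implies $b_{q+1}\le y/(2\eta)$. Since $a_0(G,r)=0$, we have $b_0=\eta b_1$. If $b_0>y/2$, this would give $b_1>b_0$, against the first implication. Hence $b_0\le y/2$, and the two implications give $b_q\le y/(2\eta)$ for all $q$. This closes the induction.

Finally, take $\eta=r/(r+1)$. Then $a_q(G,r)\le b_q(G,r)\le(1+1/r)^r(r+1)2^{-r}$, which proves \eqref{eq:uniform}.

\textbf{Step 2: lower bounds.} Take $d=1$ and $G=K_m^+$ with $m$ odd. For the first bound let $m\in\{k+2,k+3\}$, and for the second let $m=2k+1$. Put $\psi=\operatorname{sign}(\sum_ju_j)$. By Lemma \ref{lem:extra}, the relevant gaps of $\Q_G\psi$ are at least $\|(\Q_G-\Q_{K_m})\psi\|^2$.

Identify $K_m$ with $\{\pm1\}^m$. Let $\epsilon$ be uniform on this set, and write $\chi(\epsilon)=\prod_j\epsilon_j$ and $\bar\epsilon=\frac1m\sum_j\epsilon_j$. The projection $\Q_G-\Q_{K_m}$ is the average of the group action weighted by $\chi$. The signs of two standard Gaussians with correlation $t$ have correlation $\frac2\pi\arcsin t$. Therefore
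\[
\|(\Q_G-\Q_{K_m})\psi\|^2=\E\Big[\chi(\epsilon)\,\tfrac2\pi\arcsin\bar\epsilon\Big]=\sum_{q\text{ odd}}c_q\,\E\big[\chi(\epsilon)\,\bar\epsilon^{\,q}\big],
\]
where the Taylor coefficients $c_q$ sum to one and satisfy $c_q\ge c'q^{-3/2}$ for an absolute $c'>0$.

Expanding $\bar\epsilon^{\,q}$ into monomials shows that each expectation is non-negative. Now let $q\ge\frac m2\log(3m)$ be odd. As $m$ is odd too, $\epsilon$ and $-\epsilon$ contribute equally, and
\begin{align*}
\E\big[\chi(\epsilon)\,\bar\epsilon^{\,q}\big]&=2^{1-m}\sum_{0\le j<m/2}(-1)^j\binom mj\Big(1-\frac{2j}m\Big)^q\\
&\ge2^{1-m}\Big(2-\big(1+e^{-2q/m}\big)^m\Big)\ \ge\ 2^{1-m}\big(2-e^{1/3}\big)\ \ge\ 2^{-m}.
\end{align*}
Summing over these $q$ gives $\|(\Q_G-\Q_{K_m})\psi\|^2\ge c''\,2^{-m}/\sqrt{m\log m}$ for an absolute $c''>0$.

As $\lambda\to\infty$, $\tanh(\lambda\sum_ju_j)$ converges to $\psi$ in $L^2$. For large $\lambda$, it therefore satisfies the same inequality with $c''/2$ in place of $c''$. The two choices of $m$ give the two bounds. \qed

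\end{document}
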